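# A short proof of the complexity bound for inexact basic tensor methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov proved that the Basic Tensor Method of order $p$ keeps its rate $O(k^{-p})$ until it reaches accuracy $\epsilon$, provided that the auxiliary problems are solved with a functional residual of order $\epsilon^{(p+1)/p}$. His result concerns composite convex problems with a bounded initial level set and a Lipschitz continuous $p$th derivative of the smooth part. We prove this theorem, with the same constants, from one estimate for the step and the inequality between arithmetic and geometric means. We also give a short proof, with a smaller constant, of his bound for the restarted Fast Gradient Method. It applies to the sum of a convex function with a known Lipschitz constant of the gradient and a uniformly convex function of degree greater than two. In particular, it gives the rate $O(k^{-6})$ for computing a cubic Newton step of a convex function.

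**Keywords:** tensor methods; inexact steps; restarts; complexity bounds; convex optimization

**Mathematics Subject Classification:** 90C25

## 1. Introduction

**Motivation.** A step of a tensor method minimizes a regularized Taylor polynomial, and in practice this is done approximately. The main theorem of Nesterov's paper [7, Theorem 2.1] tells us how large the error may be. Its proof uses two lemmas, one for the preliminary step and one for the regular steps, the latter requiring a univariate minimization. An induction then produces a nonlinear recurrence, which is solved by a separate argument.

In Section 2 we shorten this proof. We write the current residual as $C/u^p$ and compare the new iterate with the point lying at the fraction $1/u$ of the way to the solution. With $c=\frac1{2(p+1)}$, the new residual is then at most
$$
C\,\frac{u-pc}{u^{p+1}}\;\le\;\frac{C}{(u+c)^p}.
$$
The left-hand side is the one-step guarantee of [7]. The right-hand side says that $u$ grows by at least $c$ per step, and this gives the rate. The preliminary step is covered by the same comparison with $u=1$. Nothing has to be minimized, and no recurrence remains to be solved.

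The ingredients are known, so the gain here is one of economy and not a new mechanism. Comparison with a point on the segment to the solution goes back to Nesterov and Polyak [8], and it is used in [6,7]. Its starting inequality for inexact steps is Lemma 1 of Doikov and Nesterov [1], who study a monotone method with variable accuracies. Recurrences of this type are classical (see [9, Section 2.2]). Apart from [7], the closest argument that we know is that of Necoara and Lupu [3, Theorem 3.1], which deals with exact steps. They minimize along the segment, separate two cases, and apply Bernoulli's inequality, which is equivalent to our use of the means. None of these papers gives a shorter proof of the theorem of [7], and we know of none elsewhere.

In Section 3 we treat the other principal result of [7], its Theorem 4.3 on the restarted Fast Gradient Method. Restarts under growth conditions go back to [4]. Geometric schedules were analysed by Roulet and d'Aspremont [10], who either relate the length of the first run to the constants of the problem or find it by a grid search. The schedule of [7] starts from one iteration. Its analysis there introduces a threshold index $t_0$, proves linear convergence after that index, and counts the steps separately for $t_0=0$ and $t_0>0$.

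We remove both the threshold and the two cases. After rescaling, each residual is at most a geometric mean of the previous one and a constant, so the rescaled residuals stay bounded. A recursion of the same form appears, for another purpose, in the proof of Lemma 2 in [2]. The remaining schemes of [7] are not discussed here.

**Notation and generalities.** We work in a finite-dimensional space $\mathbb E$ with a Euclidean norm $\|\cdot\|$. The $p$th derivative of $f$ at $x$ along $h$ is written $D^pf(x)[h]^p$, and the Taylor polynomial is
$$
f_{x,p}(y)=\sum_{i=0}^p\frac1{i!}D^if(x)[y-x]^i .
$$
The $p$th derivative is Lipschitz continuous with constant $L$ on a convex set if, for all $x,y$ in this set,
$$
|D^pf(y)[h]^p-D^pf(x)[h]^p|\le L\|y-x\|\,\|h\|^p,\qquad h\in\mathbb E. \tag{1}
$$
In this case, Taylor's formula with integral remainder gives
$$
|f(y)-f_{x,p}(y)|\le\frac{L\|y-x\|^{p+1}}{(p-1)!}\int_0^1t(1-t)^{p-1}dt=\frac{L}{(p+1)!}\|y-x\|^{p+1}. \tag{2}
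$$

## 2. Basic tensor method with inexact steps

Consider the problem
$$
F_*=\min_{x\in\operatorname{dom}\Psi}\{F(x)=f(x)+\Psi(x)\}. \tag{3}
$$
Here $\Psi$ is closed and convex. The function $f$ is convex and $p\ge1$ times continuously differentiable on an open convex set containing $\operatorname{dom}\Psi$, and it satisfies (1) on $\operatorname{dom}\Psi$. We fix a solution $x^*$ and put $\Delta(x)=F(x)-F_*$.

For a positive parameter $H\ge L$, the model of $F$ at $x$ is
$$
F_x(y)=f_{x,p}(y)+\frac{H}{(p+1)!}\|y-x\|^{p+1}+\Psi(y).
$$
By (2), for all $x,y\in\operatorname{dom}\Psi$ we have
$$
F(y)\le F_x(y)\le F(y)+\frac{L+H}{(p+1)!}\|y-x\|^{p+1}. \tag{4}
$$

**Definition 2.1.** A point $x^+\in\operatorname{dom}\Psi$ is a *$\delta$-step from $x$* if
$$
F_x(x^+)\le F_x(y)+\delta\qquad\text{for all }y\in\operatorname{dom}\Psi. \tag{5}
$$

Let $x_0\in\operatorname{dom}\Psi$ be a non-optimal starting point with a bounded level set, and put
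$$
R=\sup\{\|x-x^*\|:\ F(x)\le F(x_0)\},\qquad C=\frac{L+H}{p!}R^{p+1}>0. \tag{6}
$$
The method of [7] is the following.

$$
\boxed{\begin{array}{l}
\textbf{Preliminary step. }\text{Find a }\bar\delta\text{-step }x_0^+\text{ from }x_0,\text{ where }\bar\delta\le\frac{p}{p+1}C.\\[2pt]
\text{Let }x_1\text{ be whichever of }x_0,\ x_0^+\text{ has the smaller value of }F.\\[4pt]
\textbf{Iteration }k\ge1.\text{ Let }x_{k+1}\text{ be a }\delta\text{-step from }x_k.
\end{array}} \tag{7}
$$

One estimate serves for both kinds of steps.

**Lemma 2.1.** *Let $F(x)\le F(x_0)$, and let $x^+$ be a $\delta$-step from $x$. Then for every $u\ge1$,*
$$
\Delta(x^+)\le\Big(1-\frac1u\Big)\Delta(x)+\frac{C}{(p+1)u^{p+1}}+\delta. \tag{8}
$$

**Proof.** The point $y=x+\frac1u(x^*-x)$ satisfies $\|y-x\|\le R/u$. Hence
$$
F(x^+)\overset{(4)}{\le}F_x(x^+)\overset{(5)}{\le}F_x(y)+\delta\overset{(4),(6)}{\le}F(y)+\frac{C}{(p+1)u^{p+1}}+\delta .
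$$
By convexity, $\Delta(y)\le(1-\frac1u)\Delta(x)$. ∎

The next statement is Theorem 2.1 of [7], with its condition $H\ge pL$ relaxed to $H\ge L$.

**Theorem 2.1.** *Let $H\ge L$, $\epsilon>0$ and $c=\frac1{2(p+1)}$. Suppose that method (7) is run with*
$$
\delta\le pc\;C^{-1/p}\,\epsilon^{\frac{p+1}{p}}, \tag{9}
$$
*and that*
$$
\Delta(x_k)\ge\epsilon,\qquad k=1,\dots,T+1. \tag{10}
$$
*Then for $k=1,\dots,T$ we have*
$$
\Delta(x_k)\le\min\{\Delta(x_0),\,C\}, \tag{11}
$$
$$
\Delta(x_{k+1})\le\Delta(x_k)-pc\Big[\frac{\Delta(x_k)}{C}\Big]^{1/p}\Delta(x_k). \tag{12}
$$
*Furthermore,*
$$
\Delta(x_{T+1})\le\frac{C}{(1+cT)^p}. \tag{13}
$$

**Proof.** Define $u_k>0$ by $\Delta(x_k)=C/u_k^p$. Inequality (8) with $u=1$ gives $\Delta(x_0^+)\le\frac C{p+1}+\bar\delta\le C$. So (11) holds for $k=1$.

Suppose that (11) holds for some $k\le T$. Then $F(x_k)\le F(x_0)$ and $u:=u_k\ge1$. By (9) and (10), $\delta\le pc\,C/u^{p+1}$. Therefore
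$$
\Delta(x_{k+1})\overset{(8)}{\le}\frac{C}{u^{p+1}}\Big(u-1+\frac1{p+1}+pc\Big)=C\,\frac{u-pc}{u^{p+1}}\le\frac{C}{(u+c)^p}. \tag{14}
$$
The last inequality holds because the $p+1$ positive numbers $u-pc,\ u+c,\dots,u+c$ have arithmetic mean $u$, so their product is at most $u^{p+1}$.

The first inequality in (14) is (12), and it implies (11) for $k+1$. The whole chain says that $u_{k+1}\ge u_k+c$. Thus $u_{T+1}\ge1+cT$, which is (13). ∎

Comparing (10) with (13) gives the complexity bound.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, $\;T+1\le2(p+1)(C/\epsilon)^{1/p}$.*

**Remark 2.1.** The condition $H\ge pL$ makes the model convex [6, Theorem 1]. This matters for computing the step, but not for the rate. The same observation is made for exact steps in [3].

**Remark 2.2.** The argument extends to every tolerance
$$
\delta\le\theta\,\frac{p}{p+1}\,C^{-1/p}\epsilon^{\frac{p+1}p},\qquad 0<\theta<1.
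$$
Indeed, the bracket in (14) becomes $u-pc$ with $c=\frac{1-\theta}{p+1}$, so (11)–(13) hold with this $c$.

The value $\theta=1$ cannot be allowed. Take $\mathbb E=\mathbb R$, $f\equiv0$, $\Psi(x)=\epsilon|x|$ with $\epsilon\le1$, $x_0=1$ and $H=p!$. Then $L=0$ and $R=C=1$. The model $F_{x_0}$ is minimized at $1-\epsilon^{1/p}$, with value $\epsilon-\frac p{p+1}\epsilon^{(p+1)/p}$. Hence for $\theta=1$ the point $x_0$ is an admissible step from itself, and the method may stay there forever with residual $\epsilon$.

## 3. Computing the second-order step

For $p=2$ and $\Psi\equiv0$, the model is a convex quadratic function plus a cubic term. As in [7], we consider the more general problem
$$
\Phi_*=\min_{x\in\operatorname{dom}\psi}\{\Phi(x)=\varphi(x)+\psi(x)\}, \tag{15}
$$
with solution $x^*$. The function $\varphi$ is convex and continuously differentiable, and its gradient is Lipschitz continuous on $\operatorname{dom}\psi$ with a known constant $L_\varphi>0$. The function $\psi$ is closed and uniformly convex of degree $p+1>2$ with parameter $\sigma>0$:
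$$
\psi(y)\ge\psi(x)+\langle g,y-x\rangle+\frac{\sigma}{p+1}\|y-x\|^{p+1},\qquad g\in\partial\psi(x).
$$
Take here $x=x^*$ and $g=-\nabla\varphi(x^*)\in\partial\psi(x^*)$, and add the gradient inequality for $\varphi$. We obtain
$$
\frac{\sigma}{p+1}\|y-x^*\|^{p+1}\le\Phi(y)-\Phi_*,\qquad y\in\operatorname{dom}\psi. \tag{16}
$$

The lower-level scheme is the Fast Gradient Method with the constant $L_\varphi$.

$$
\boxed{\begin{array}{l}
\textbf{Input: }w\in\operatorname{dom}\psi,\ N\ge1.\ \text{ Set }x_0=v_0=w,\ A_0=0,\ \Omega_0(x)=\frac12\|x-w\|^2.\\[3pt]
\textbf{For }k=0,\dots,N-1\textbf{:}\\
\quad\text{(a) Find }a_k>0\text{ with }L_\varphi a_k^2=A_k+a_k.\text{ Set }A_{k+1}=A_k+a_k,\ \tau_k=a_k/A_{k+1}.\\
\quad\text{(b) Set }y_k=(1-\tau_k)x_k+\tau_kv_k,\ \ m_k(x)=\varphi(y_k)+\langle\nabla\varphi(y_k),x-y_k\rangle+\psi(x).\\
\quad\text{(c) Set }\Omega_{k+1}=\Omega_k+a_km_k,\ \ v_{k+1}=\arg\min\Omega_{k+1},\ \ x_{k+1}=(1-\tau_k)x_k+\tau_kv_{k+1}.\\[3pt]
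\textbf{Output: }G(w,N)=x_N.
\end{array}} \tag{17}
$$

Its rate is standard (see [11] and [7, Section 4]). We include the usual proof for completeness.

**Lemma 3.1.** *For all $w\in\operatorname{dom}\psi$ and $N\ge1$,*
$$
\Phi(G(w,N))-\Phi_*\le\frac{2L_\varphi\|w-x^*\|^2}{(N+1)^2}. \tag{18}
$$

**Proof.** We show by induction that $A_k\Phi(x_k)\le\Omega_k(v_k)$. For $k=0$ both sides vanish. Note that $x_{k+1}-y_k=\tau_k(v_{k+1}-v_k)$ and $A_{k+1}L_\varphi\tau_k^2=1$. Also, $m_k$ is convex, $m_k\le\Phi$, and $\Omega_k$ is strongly convex with parameter one. Using (2) for the first derivative of $\varphi$, we get
$$
\begin{aligned}
A_{k+1}\Phi(x_{k+1})&\le A_{k+1}m_k(x_{k+1})+\tfrac12\|v_{k+1}-v_k\|^2\\
&\le A_k\Phi(x_k)+a_km_k(v_{k+1})+\tfrac12\|v_{k+1}-v_k\|^2\\
&\le\Omega_k(v_{k+1})+a_km_k(v_{k+1})=\Omega_{k+1}(v_{k+1}).
\end{aligned}
$$
Hence $A_N\Phi(x_N)\le\Omega_N(x^*)\le\frac12\|w-x^*\|^2+A_N\Phi_*$. Finally, $A_1=1/L_\varphi$ and
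$$
\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{a_k}{2\sqrt{A_{k+1}}}=\frac1{2\sqrt{L_\varphi}},
$$
so $A_N\ge(N+1)^2/(4L_\varphi)$. ∎

Put $\alpha=\frac{p-1}{p+1}\in(0,1)$, so that $1-\alpha=\frac2{p+1}$. The upper-level scheme of [7] is the following.

$$
\boxed{\begin{array}{l}
\textbf{Input: }w_0\in\operatorname{dom}\psi,\ \varkappa>1.\\[3pt]
\textbf{For }t\ge0\textbf{:}\ \text{ set }N_t=\big\lceil\sqrt{1+\varkappa^{\alpha t}}-1\big\rceil\text{ and let }w_{t+1}\text{ be a point}\\
\text{with the smallest value of }\Phi\text{ among }w_0,\dots,w_t,\ G(w_t,N_t).
\end{array}} \tag{19}
$$

With $\rho=\varkappa^{\alpha/2}$, the lengths of the runs satisfy
$$
\rho^t-1\le N_t\le\sqrt{1+\rho^{2t}}\le\rho^t+\tfrac12\rho^{-t}. \tag{20}
$$
Define
$$
Q=\Big[2L_\varphi\varkappa\Big(\frac{p+1}{\sigma}\Big)^{\frac2{p+1}}\Big]^{1/\alpha},\qquad Z=\max\{\Phi(w_0)-\Phi_*,\,Q\}. \tag{21}
$$

**Theorem 3.1.** *Under the assumptions of this section, method (19) satisfies*
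$$
\Phi(w_t)-\Phi_*\le Z\varkappa^{-t},\qquad t\ge0. \tag{22}
$$
*If $\Phi(w_K)-\Phi_*\ge\epsilon>0$, then the number of lower-level steps $M_K=\sum_{t=0}^KN_t$ satisfies*
$$
M_K\le\frac{\rho-2}{2(\rho-1)}+\frac{\rho}{\rho-1}\Big[\frac Z\epsilon\Big]^{\alpha/2}. \tag{23}
$$

**Proof.** Let $z_t=\varkappa^t(\Phi(w_t)-\Phi_*)$. By (18), (20) and (16),
$$
z_{t+1}\le\varkappa^{t+1}\cdot\frac{2L_\varphi}{\varkappa^{\alpha t}}\Big[\frac{p+1}{\sigma}\cdot\frac{z_t}{\varkappa^t}\Big]^{1-\alpha}=Q^\alpha z_t^{1-\alpha}\le\max\{Q,z_t\}.
$$
Thus $z_t\le Z$ for all $t$, which is (22). If $\Phi(w_K)-\Phi_*\ge\epsilon$, then (22) gives $\rho^K\le(Z/\epsilon)^{\alpha/2}$. Summing (20), we get
$$
M_K\le\frac{\rho^{K+1}-1}{\rho-1}+\frac{\rho}{2(\rho-1)}=\frac{\rho-2}{2(\rho-1)}+\frac{\rho}{\rho-1}\,\rho^K,
$$
and (23) follows. ∎

Theorem 4.3 of [7] is inequality (23) with $\frac{\rho^2}{\rho-1}$ in place of $\frac{\rho}{\rho-1}$. Since $\rho>1$, it follows from Theorem 3.1.

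It remains to specialize the result to the cubic Newton step. We use the fact that $\frac13\|x\|^3$ is uniformly convex of degree three with parameter $\frac12$ [5, Lemma 4].

**Corollary 3.1.** *Let $f$ be convex and twice differentiable, and let $H>0$. In problem (15), take $\varphi=f_{\bar x,2}$ and $\psi(y)=\frac H6\|y-\bar x\|^3$, with a positive constant $L_\varphi\ge\|\nabla^2f(\bar x)\|$. Run method (19) with $p=2$ and $\varkappa=64$. Then $w_t$ is obtained after $k=2^t-1$ lower-level steps, and*
$$
\Phi(w_t)-\Phi_*\le\frac{Z}{(k+1)^6},
$$
*where $Z$ is given by (21) with $\sigma=H/4$.*

**Proof.** Here $\alpha=\frac13$ and $\rho=2$, so $N_t=\lceil\sqrt{1+4^t}-1\rceil=2^t$. Hence $k=2^t-1$ and $\varkappa^t=(k+1)^6$. Now apply (22). ∎
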